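# Hiding the Links in Differentially Private Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed online learning algorithm has two inputs: the samples, and a time-varying graph that says who hears whom. Private algorithms normally protect only the samples. We determine the cost of protecting the graph too. Suppose that $m$ learners are connected in every window of $N$ rounds, and that their broadcasts must be $\epsilon$-differentially private with respect to any one link in any one round. For convex Lipschitz losses, we show that the minimax regret has order $m\sqrt{mNT/\epsilon}$, up to the square root of a logarithm. This holds for all horizons $T$ between a polynomial in the parameters and $2^m$. The guarantee is pure differential privacy and covers the samples as well. Even so, the dimension and the privacy level of the samples enter the leading term only through that logarithm.

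## 1 Introduction

When learners run on phones or vehicles, their communication graph records who was near whom, and when. This record can be as sensitive as the training data. A phone whose model suddenly moves toward the model of a clinic has disclosed a visit, even if every sample is protected.

Li, Zhou, Chen and Jiang [1] study learners that mix their neighbors' noisy parameters through a time-varying matrix $A_t$, take a projected subgradient step, and broadcast the result with Laplace noise. They analyze the privacy of the samples. We ask whether the broadcasts can hide $A_t$ as well, and at what regret.

Their noise does not achieve this. Take zero losses on $[0,1]$. For some values of the round-$t$ broadcasts, one link decides whether a learner's next parameter is $0$ or $1$. The noise scale tends to zero, so the privacy loss of that link is unbounded as $t$ grows.

Two obstacles arise. First, a learner cannot pass on news promptly, since that would expose the link that delivered it. Second, under pure privacy, relaying a vector in $\mathbb R^n$ takes time proportional to $n$. We show that the first obstacle determines the regret and that the second affects only a lower-order term.

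Our contributions are as follows, with the Lipschitz constant and the diameter set to one.

- We give a link-private procedure that delivers one bit to all learners of an unknown time-varying network in $O(mN\epsilon^{-1}\ln m)$ rounds.
- We give an algorithm that is $\epsilon$-private for links and $\epsilon_0$-private for samples. Without any smoothness assumption, every learner has regret
$$O\Big(m\sqrt{\tfrac{mNT}{\epsilon}\ln\tfrac{mn\ln T}{\epsilon_0}}\Big)+\mathrm{poly}(m,n,1/\epsilon_0,\ln T)\,(N/\epsilon)^{3/4}T^{1/4}.$$
- We prove that every link-private algorithm has regret $\Omega(m\sqrt{mNT/\epsilon})$ for $mN/\epsilon\le T\le2^m$. This holds even in dimension one and without sample privacy.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the relay and a simple learner, and Section 5 removes the dimension from the leading term. Section 6 proves the lower bounds, and Section 7 concludes.

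## 2 Related Work

Yan et al. [2] studied distributed online learning on a fixed graph, and Wan et al. [3] obtained nearly optimal non-private rates. On the networks considered here, flooding with delayed gradient descent gives non-private regret $O(m\sqrt{mNT})$. The bound stated in [1] has order $m^4nN\sqrt T/(\eta\epsilon_0)$, where $\eta$ is the least positive mixing weight. That paper and successors such as [4] protect the losses only.

For a single learner, Agarwal et al. [5] make privacy a lower-order cost under approximate privacy. Under pure privacy, [6] achieves $\tilde O(n^2\sqrt T+n^5/\epsilon_0)$. Our lower bound shows that links behave differently: their privacy level multiplies $\sqrt T$.

Our definition combines edge privacy [7] with event-level privacy [8]. The closest works we know are Katewa et al. [9], who add noise to hide the topology of a consensus network, and Papachristou and Rahimian [10], who protect signals and neighborhoods in distributed estimation. Both concern averaging dynamics on a fixed graph. Bellet et al. [11] hide the origin of a rumor, and topology-hiding computation [12] hides a graph by cryptographic means. We know of no earlier upper or lower bound on regret with private links.

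We borrow several tools. The relay is a form of the sparse vector technique [13], and the one-bit gradient report adapts the hemisphere sampler of [14]. Interleaved copies and block-constant losses are standard for delayed feedback [15]. Section 5 uses the log-determinant argument of [16] and a distance penalty in the style of [17]. Its use of a longer step for prediction than for updating resembles [18]. Lemma 7 is an analogue, for private links, of percolation bounds on information flow through noisy networks [19], [20].

## 3 Preliminaries

**Notation:** The norm $\|\cdot\|$ is Euclidean, $\|x\|_H^2=x^\top Hx$, and $\Pi$ is the Euclidean projection onto $W$. We write $\nabla f$ for a fixed choice of subgradient. Throughout, $m\ge2$, $T\ge3$ and $0<\epsilon,\epsilon_0\le1$.

**Distributed Online Learning:** A *schedule* is a sequence $\mathcal G=(G_t)$ of directed graphs on the learners. In [1], $G_t$ is the support of $A_t$. In round $t$, learner $i$ predicts $w_t^i\in W$, observes its sample $f_t^i$, broadcasts a finite string, and then receives the broadcasts of its in-neighbors in $G_t$. The learners share a public random seed but no secret key. Samples and schedule are fixed in advance.

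A learner's *view* consists of the seed, its samples, its own broadcasts and the messages it has received. We may assume that each broadcast and prediction is drawn from a law determined by the view. Indeed, private coins can be redrawn from their conditional law given the view, which preserves the law of the broadcasts and the expected regret.

**Assumption 1.** The set $W\subset\mathbb R^n$ is compact and convex with diameter $R$. Each $f_t^i$ is convex, with $\|\nabla f_t^i\|\le L$ on $W$.

**Assumption 2.** The union of any $N$ consecutive graphs is strongly connected.

**Differential Privacy:** The eavesdropper sees the seed and the *transcript*, which lists every broadcast with its sender and round. It does not see who received a broadcast.

**Definition 1.** An algorithm is *$\epsilon$-link-private* if changing the arcs between one pair of learners in one round changes the probability of each transcript by a factor of at most $e^\epsilon$. It is *$\epsilon_0$-sample-private* if replacing one $f_t^i$ changes that probability by a factor of at most $e^{\epsilon_0}$.

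Both conditions are required for every seed, all samples and all schedules. Assumption 2 is used only for regret. In our algorithms the predictions are functions of the seed and transcript, so they may be published. Our lower bounds hold even if they are kept secret.

## 4 Link-Private Distributed Online Learning

As in [1], each learner is evaluated on everyone's losses.

**Definition 2.** The regret of learner $j$ is
$$\mathcal R_j=\mathbb E\sum_{t=1}^T\sum_{i=1}^m f_t^i(w_t^j)-\min_{u\in W}\sum_{t=1}^T\sum_{i=1}^m f_t^i(u).$$

In the algorithms and proofs of Sections 4 and 5, we rescale so that $L=R=1$. All communication uses the following procedure. For $0<\rho<1$, put
$$\gamma=\frac{\rho}{4m^2},\qquad q=\Big\lceil\frac8\epsilon\ln\frac1\gamma\Big\rceil,\qquad h(\rho)=2mNq\ge\frac{32}{\epsilon}.$$

**Algorithm 1: Relay$(\rho)$**

1. A publicly designated sender holds a bit $\beta\in\{\pm1\}$ and counts as decided on $\beta$. All other learners start undecided.
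2. Run $2m$ stages of $Nq$ rounds. In every round, decided learners broadcast their bit and the others broadcast a blank.
3. After stage $k<2m$, each undecided learner computes
$$a_\pm(k)=\gamma e^{\epsilon c_\pm(k)/4},\qquad Z_k=1+\sum_{l\le k}\big(a_+(l)+a_-(l)\big),$$
where $c_\pm(k)$ counts the messages $\pm1$ it has received in this call. It decides on $\pm1$ with probability $a_\pm(k)/Z_k$. It stays undecided with the remaining probability $Z_{k-1}/Z_k$.
4. Each learner outputs its bit, or $+1$ if it is still undecided.

Next we compress a block of gradients to one bit. Suppose each learner $i$ holds vectors $g_t^i$ of norm at most one, for the $h\ge32/\epsilon$ rounds of a block. The seed supplies a fresh uniform learner $I$ and an independent uniform unit vector $v$. The *report* of the block is a bit $\beta\in\{\pm1\}$, drawn by learner $I$ with mean
$$\frac\kappa h\sum_t\|g_t^I\|\,\mathrm{sgn}\langle v,g_t^I\rangle,\qquad \kappa=\min\{1/2,\epsilon_0/\epsilon\}.$$
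It is decoded as $\hat g=\Gamma\beta v$, where $\Gamma=1/(\kappa\,\mathbb E|v[1]|)$. Note that $2\le\Gamma\le\sqrt{2n}/\kappa$.

**Algorithm 2: One bit per block**

1. Use blocks of $h=h(T^{-2})$ rounds, and common starting points $z_1=z_2\in W$.
2. In block $k$, predict $z_k$ and form the report of the vectors $\nabla f_t^i(z_k)$.
3. In block $k+1$, send this report by Relay$(T^{-2})$.
4. Each learner decodes its output as $\hat g_k$ and sets its copy of $z_{k+2}$ to $\Pi(z_k-\alpha_k\hat g_k)$.

### 4.1 Privacy Analysis

Fix the transcript of one call. Together with the schedule, it determines all counts $c_\pm(k)$. The *decision factor* of a learner is the product of the probabilities of the choices it made in step 3.

**Lemma 1.** Adding or removing one received message changes a learner's decision factor by a factor of at most $e^{\epsilon/2}$.

*Proof.* The product telescopes. It equals $a_\pm(k)/(Z_{k-1}Z_k)$ if the learner decides on $\pm1$ after stage $k$, and $1/Z_{2m-1}$ if it never decides. One extra message multiplies each $a_\pm(k)$ and each $Z_k$ by a number in $[1,e^{\epsilon/4}]$. ∎

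**Lemma 2.** A report satisfies $\|\hat g\|=\Gamma$ and $\mathbb E\hat g=\frac1{mh}\sum_{i,t}g_t^i$. For every seed, it is $(\epsilon_0/2)$-differentially private with respect to one vector.

*Proof.* Rotation invariance gives $\mathbb E\big[\|g\|\,\mathrm{sgn}\langle v,g\rangle\,v\big]=\mathbb E|v[1]|\cdot g$, which yields the mean. Each value of $\beta$ has probability at least $1/4$, and one vector changes this probability by at most $\kappa/h$. The ratio is therefore at most $1+4\kappa/h\le e^{\epsilon_0/2}$. ∎

**Theorem 1.** Algorithm 2 is $\epsilon$-link-private and $\epsilon_0$-sample-private.

*Proof.* Fix the seed and a transcript $\pi$. Each learner's output in each call can be read from $\pi$, so $\pi$ determines every point that any learner holds. By the chain rule,
$$\Pr[\pi]=P_1(\pi;\text{samples})\,P_2(\pi;\mathcal G).\tag{1}$$
Here $P_1$ collects the probabilities with which the senders generate their bits, and $P_2$ collects the decision factors. Changing one link affects at most two decision factors, by one message each. Changing one sample affects at most one report. Lemmas 1 and 2 finish the proof. ∎

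### 4.2 Regret Analysis

**Lemma 3.** Under Assumption 2, with probability at least $1-\rho$ all learners output the sender's bit.

*Proof.* Let the bit be $+1$. Until someone decides wrongly, every $a_-(k)$ equals $\gamma$. So a wrong decision occurs with probability at most $2m^2\gamma$.

Say that a learner *stalls* if it remains undecided after a decision step with $c_+(k)\ge q$. In that case $Z_k\ge\gamma e^{\epsilon q/4}\ge1/\gamma$. The process $Z_k\mathbf 1\{\text{undecided after step }k\}$ is a nonnegative martingale starting at one. By the maximal inequality, each learner stalls with probability at most $\gamma$. The two kinds of failure together have probability at most $(2m^2+m)\gamma\le\rho$.

Suppose neither occurs, and consider the stages $k<2m$ that begin with an undecided learner. Each window of $N$ rounds in such a stage contains an arc from a decided learner to an undecided one. The undecided learners thus receive at least $q$ bits in total during the stage.

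At most $m-1$ of these stages end with a decision. After each of the others, every undecided learner still has count below $q$. Those stages therefore account for fewer than $(m-1)q$ received bits, so there are at most $m-2$ of them. Everyone has decided after $2m-3$ stages. ∎

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 with $\alpha_k=1/(\Gamma\sqrt{\lceil k/2\rceil})$ satisfies, for every $j$,
$$\mathcal R_j=O\Big(mLR\,\Gamma\sqrt{mNT\ln(mT)/\epsilon}\Big).$$

*Proof.* If $T<h$, use $\mathcal R_j\le mT\le m\sqrt{hT}$. Otherwise, compare with the run in which every bit is delivered correctly. The two runs differ with probability at most $1/T$, which costs at most $m$.

In the correct run, the odd and even blocks form two copies of projected online gradient descent on the block-average losses. Their gradient estimates are unbiased and have norm $\Gamma$. With these step sizes, $k$ steps have expected regret at most $\frac32\Gamma\sqrt k$ [21]. Each block has $mh$ samples, and an incomplete last block costs at most $mh$. Hence $\mathcal R_j\le3m\Gamma\sqrt{hT}+mh+m$. ∎

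## 5 Removing the Dimension Using Mini-Batches

The factor $\Gamma$ is at least of order $\sqrt n$. It appears because the error of each report stays in the iterate forever. We now use the reports only for temporary corrections to an *anchor* point, and update the anchor from accurate summaries of long mini-batches.

The summaries travel slowly, but the expected gain from the corrections cancels the cost of the long mini-batches. The error in the corrections is harmful only where the subgradient changes near the anchor. Such changes certify curvature, which we record in a matrix and use to damp later corrections.

First replace each loss $f$ by
$$\varphi(x)=\tfrac12\Big(\min_{w\in W}\{f(w)+\|x-w\|\}+\mathrm{dist}(x,W)\Big).$$
This function is convex and 1-Lipschitz on $\mathbb R^n$. It equals $f/2$ on $W$, and $2\varphi(x)\ge f(\Pi x)$. Therefore
$$f(\Pi x)-f(u)\le2\big(\varphi(x)-\varphi(u)\big)\qquad(u\in W).\tag{2}$$

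Define the parameters in the following order:
$$b=12n/\epsilon_0,\qquad U=\lceil2T+1+b\ln(4mn^2T^2)\rceil,\qquad \nu=2mn^2\lceil\log_2(2U+1)\rceil,$$
$$\rho_0=\frac1{2\nu T^2},\qquad B_0=\nu\Big\lceil\ln\frac{4m^2}{\rho_0}\Big\rceil,\qquad B=B_0^2+\Big\lceil\frac{n^4}{\epsilon_0^2}\Big\rceil,\qquad\rho_1=\frac1{B^2\Gamma},$$
$$h=h(\rho_1),\qquad M=mh,\qquad J=\Big\lceil\frac{T}{(B_0+B)h}\Big\rceil,\qquad K=JB,\qquad\Lambda=\sqrt K+2B.$$

There are $J$ epochs. Each has $B_0$ *slow* blocks followed by $B$ *fast* blocks, all of $h$ rounds. Since $\nu\,h(\rho_0)\le B_0h$, the slow blocks have room for $\nu$ calls of Relay$(\rho_0)$. For the analysis, we pad the last epoch with $\varphi=0$ and complete graphs. Samples are indexed by $e=(i,t)$.

**Algorithm 3: Fast bits and slow summaries**

Start from a common $y_0=y_1\in W$, with $H_1=\Lambda I$, $\hat S_1=0$ and $\zeta_1=0$. In epoch $a$, each learner does the following, using its own outputs of Relay.

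1. *Slow blocks.* Predict $y_{a-1}$. If $a>1$, all summaries of epoch $a-1$ are sent bit by bit with Relay$(\rho_0)$. Let $(\hat V_{a-1},\hat C_{a-1})$ be their sum divided by $M$. Set
$$y_a=\arg\min_{w\in W}\big\|w-y_{a-1}+H_{a-1}^{-1}\hat V_{a-1}\big\|_{H_{a-1}},\qquad \hat S_a=\hat S_{a-1}+\hat C_{a-1},$$
$$\zeta_a=\max\{\zeta_{a-1},\lambda_{\max}(-\hat S_a)\},\qquad H_a=(\Lambda+\zeta_a)I+\hat S_a.$$
2. *Fast blocks.* In fast block $k$, predict $\Pi(x_k)$, where
$$x_k=y_a-4H_a^{-1}\sum_{s\le k-2}\hat g_s.$$
If $k\le B-2$, form the report of the vectors $\nabla\varphi_e(y_a)$ of this block. Send it in the next block with Relay$(\rho_1)$, and decode it as $\hat g_k$.
3. *Summary.* For each own sample $e$ of the epoch, let $g_e=\nabla\varphi_e(y_a)$. Let $\Delta_e=\nabla\varphi_e(x_k)-g_e$ if $e$ lies in fast block $k$, and $\Delta_e=0$ otherwise. Compute
$$\sum_e\big(g_e+\tfrac12\Delta_e\big)\qquad\text{and}\qquad\tfrac12\sum_e\Delta_e\Delta_e^\top,$$
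storing the matrix by its upper triangle. To each entry independently, add Laplace noise of scale $b$, round without bias to an adjacent integer, and clip to $[-U,U]$.

A summary has at most $2n^2$ entries, so all $m$ summaries fit into $\nu$ bits. By construction, $H_a\succeq\Lambda I$ always holds.

### 5.1 Privacy analysis for Algorithm 3

**Theorem 3.** Algorithm 3 is $\epsilon$-link-private and $\epsilon_0$-sample-private.

*Proof.* The seed and transcript again determine each learner's $y_a$, $H_a$ and $x_k$. So (1) holds, and link privacy follows as before.

One sample affects at most one report and one summary. Its contribution to the summary has $\ell_1$ norm at most $\sqrt n+2n\le3n$, because $\|g_e+\Delta_e/2\|\le1$ and $\|\Delta_e\|\le2$. The sensitivity is thus at most $6n$, and the Laplace noise bounds the likelihood ratio by $e^{6n/b}=e^{\epsilon_0/2}$. Rounding and clipping preserve this bound. Lemma 2 accounts for the other $\epsilon_0/2$. ∎

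### 5.2 Utility analysis for Algorithm 3

We analyze the *ideal run*, in which the summaries are unclipped and always delivered correctly. Fast calls may still fail. Each entry is at most $2T$ in absolute value before noise, so clipping ever occurs with probability at most $1/(2T)$. Some slow call fails with probability at most $\nu J\rho_0\le1/(2T)$. Passing to the ideal run therefore changes the regret by at most $m$.

In the ideal run all learners share $y_a$ and $H_a$. With sums over all samples of epoch $a$, define
$$V_a=\frac1M\sum_e\big(g_e+\tfrac12\Delta_e\big),\qquad C_a=\frac1{2M}\sum_e\Delta_e\Delta_e^\top,\qquad\delta_a=\frac1M\sum_e\|\Delta_e\|_{H_a^{-1}}.$$
Write $\hat V_a=V_a+\xi_a$ and $\hat C_a=C_a+\Xi_a$. Given everything that precedes them, $\xi_a$ and $\Xi_a$ are independent and centered. Each transmitted entry has error variance at most $3b^2$. Since $h\ge32$, both $\|\xi_a\|^2$ and $\|\Xi_a\|_F^2$ have conditional mean at most
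$$3mn^2b^2/M^2\le n^4/\epsilon_0^2\le B.\tag{3}$$

The next lemma turns a change of subgradient into curvature.

**Lemma 4.** Let $\varphi$ be convex and 1-Lipschitz. Let $y,y^+,u\in W$, $x\in\mathbb R^n$ and $H\succ0$. Put $g=\nabla\varphi(y)$ and $\Delta=\nabla\varphi(x)-g$. Then
$$\begin{aligned}\varphi(x)-\varphi(u)\le{}&\langle g,x-y\rangle+\langle g+\tfrac12\Delta,y-u\rangle-\tfrac14\langle\Delta,y^+-u\rangle^2\\&+\|\Delta\|_{H^{-1}}\big(2\|x-y\|_H+\tfrac12\|y^+-y\|_H\big).\end{aligned}$$

*Proof.* Let $s=\langle\Delta,u-x\rangle$. The supporting hyperplanes at $y$ and at $x$, together with $\varphi(x)\ge\varphi(y)+\langle g,x-y\rangle$, give
$$\varphi(y)-\varphi(u)\le\langle g,y-u\rangle-\max\{0,s\}=\langle g,y-u\rangle-\tfrac12s-\tfrac12|s|.$$
We have $-s=\langle\Delta,y-u\rangle+\langle\Delta,x-y\rangle$. Since $|\langle\Delta,y^+-u\rangle|\le2$, we also have
$$|s|\ge\tfrac12\langle\Delta,y^+-u\rangle^2-|\langle\Delta,y^+-y\rangle|-|\langle\Delta,x-y\rangle|.$$
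Add $\varphi(x)-\varphi(y)\le\langle g+\Delta,x-y\rangle$ and apply Cauchy–Schwarz. ∎

Fix a learner $j$ and a best comparator $u$. Let $x_k^i$ be learner $i$'s copy of $x_k$, and let $k(e)$ be the block of sample $e$. For epoch $a$, define
$$r_a=\frac1M\sum_{e\text{ slow}}\big(\varphi_e(y_a)-\varphi_e(u)\big)+\frac1M\sum_{e\text{ fast}}\big(\varphi_e(x^j_{k(e)})-\varphi_e(u)\big)+B_0\|y_{a+1}-y_a\|.$$
The last term pays for predicting $y_a$ instead of $y_{a+1}$ in the next slow blocks. By (2),
$$\mathcal R_j\le2M\sum_{a=1}^J\mathbb E r_a+m.\tag{4}$$

**Lemma 5.** With $\omega=4B\Gamma/\sqrt\Lambda$,
$$\mathbb Er_a\le\mathbb E\Big[\tfrac12\|y_a-u\|_{H_a}^2-\tfrac12\|y_{a+1}-u\|^2_{H_a+C_a}+3\omega\delta_a\Big]+\frac{28B}\Lambda.$$

*Proof.* Condition on the earlier epochs and their summaries. This fixes $y_a$, $H_a$ and all $g_e$. Drop the index $a$, and write $y^+=y_{a+1}$ and $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$. Let $\bar g_k$ be the average of $g_e$ over fast block $k$, and let $G=\sum_k\bar g_k$. Let $\bar x_k$ be the point computed from the true reports.

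*Failed fast calls.* All points $x_k^i$ and $\bar x_k$ lie within $\omega$ of $y$ in the $H$-norm, hence within $\omega/\sqrt\Lambda$ in the Euclidean norm. They agree for each $k$ unless a fast call fails, which has probability at most $B\rho_1$.

For a fast sample of learner $i$, replace $\varphi_e(x_k^j)$ by $\varphi_e(x_k^i)$ and apply Lemma 4. Then replace $x_k^i$ by $\bar x_k$ in the first term of that lemma. The two replacements add at most $B\cdot(4\omega/\sqrt\Lambda)\cdot B\rho_1=16B/\Lambda$ to $\mathbb Er$. Projection is nonexpansive, so $\|y^+-y\|_H\le\|\hat V\|_*$. Consequently
$$\begin{aligned}\mathbb Er\le\frac{16B}\Lambda+\mathbb E\Big[&\sum_k\langle\bar g_k,\bar x_k-y\rangle+\langle V,y-u\rangle-\tfrac12\|y^+-u\|_C^2\\&+2\omega\delta+\Big(\frac\delta2+\frac{B_0}{\sqrt\Lambda}\Big)\|\hat V\|_*\Big].\end{aligned}\tag{5}$$

*Gain from the corrections.* The reports are unbiased and $\|\bar g_k\|_*^2\le1/\Lambda$. Thus
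$$\mathbb E\sum_k\langle\bar g_k,\bar x_k-y\rangle=-4\sum_k\sum_{s\le k-2}\bar g_k^\top H^{-1}\bar g_s\le-2\|G\|_*^2+\frac{6B}\Lambda.\tag{6}$$

*Cost of the anchor update.* We have $\mathbb E\langle V,y-u\rangle=\mathbb E\langle\hat V,y-u\rangle$, and
$$\langle\hat V,y-u\rangle\le\tfrac12\|y-u\|_H^2-\tfrac12\|y^+-u\|_H^2+\tfrac12\|\hat V\|_*^2.$$
The last product in (5) is at most $\frac12\|\hat V\|_*^2+\frac14\delta^2+B_0^2/\Lambda$. The vector $V$ is the sum of $G$, a slow part of norm at most $B_0$, and a part of $*$-norm at most $\delta/2$. So (3) gives
$$\mathbb E\|\hat V\|_*^2\le2\|G\|_*^2+\frac{4B_0^2+B}\Lambda+\mathbb E\delta^2.\tag{7}$$

Insert these bounds into (5). The terms $\|G\|_*^2$ from (6) and (7) cancel. The terms with denominator $\Lambda$ add up to $(23B+5B_0^2)/\Lambda\le28B/\Lambda$. Finally, $\delta\le2B/\sqrt\Lambda\le\omega/2$, so $2\omega\delta+\frac54\delta^2\le3\omega\delta$. ∎

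**Lemma 6.** We have $\mathbb E\zeta_J\le2\Lambda$ and $\mathbb E\sum_a\delta_a\le\big(12Kn\ln(1+2\sqrt K)\big)^{1/2}$.

*Proof.* Let $\zeta=\max_{a\le J}\|\sum_{l<a}\Xi_l\|_F$. Doob's inequality and (3) give $\mathbb E\zeta\le2\sqrt{JB}\le2\Lambda$. Each $C_l$ is positive semidefinite, so $\zeta_J\le\zeta$.

Let $Q_a=\Lambda I+\sum_{l<a}C_l$. Then $(1+\zeta/\Lambda)H_a\succeq H_a+\zeta I\succeq Q_a$. Because $\mathrm{tr}\,C_a\le2B\le\Lambda$, the eigenvalues of $Q_a^{-1}C_a$ lie in $[0,1]$. On this interval $x\le2\ln(1+x)$, so
$$\sum_a\mathrm{tr}(Q_a^{-1}C_a)\le2\ln\frac{\det Q_{J+1}}{\det Q_1}\le2n\ln(1+2\sqrt K).$$
Cauchy–Schwarz gives $\delta_a^2\le2B\,\mathrm{tr}(H_a^{-1}C_a)$, and then
$$\Big(\sum_a\delta_a\Big)^2\le4K(1+\zeta/\Lambda)\,n\ln(1+2\sqrt K).$$
Take expectations and apply Jensen's inequality. ∎

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 3 satisfies, for every $j$,
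$$\mathcal R_j=O\Big(mLR\big(\sqrt{hT}+B\Gamma\sqrt{n\ln T}\;h^{3/4}T^{1/4}\big)\Big).$$
Here $h=O\big(\frac{mN}\epsilon\ln\frac{mn\ln T}{\epsilon_0}\big)$ and $B\Gamma\sqrt{n\ln T}=\tilde O(m^2n^5/\epsilon_0^3)$, where $\tilde O$ hides powers of $\ln(mnT/\epsilon_0)$.

*Proof.* If $T<Bh$, the second term already exceeds the trivial bound $mT$. So assume $T\ge Bh$, which gives $K\le2T/h$.

Sum Lemma 5 over the epochs. We have $H_{a+1}-H_a-C_a=\Xi_a+(\zeta_{a+1}-\zeta_a)I$, and $\Xi_a$ is centered given $y_{a+1}$. The squared distances therefore contribute at most $\frac12\Lambda+\frac12\mathbb E\zeta_J\le\frac32\Lambda$. With Lemma 6,
$$\sum_a\mathbb Er_a\le30\sqrt K+3B+42B\Gamma K^{1/4}\sqrt{n\ln(1+2\sqrt K)}.$$
Substitute into (4). The estimates for $h$ and $B$ follow from $B_0=O(mn^2\ln^2(mnT/\epsilon_0))$ and $\Gamma=O(\sqrt n/\epsilon_0)$. ∎

## 6 Lower Bounds

Let $m\ge4$, $k_0=\lceil m/2\rceil$ and $D=m-1-k_0\ge m/5$. Let $\mathcal G$ be the undirected path $1,2,\dots,m$ in rounds $N,2N,\dots$, and the empty graph in all other rounds. This schedule satisfies Assumption 2. Every graph in this section is undirected, so it supports a doubly stochastic matrix as in [1].

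We show that a private link transmits influence no faster than a link that fails with probability $e^{-\epsilon}$ at each use.

**Lemma 7.** Consider an $\epsilon$-link-private algorithm with a fixed seed. Let two data sets $X,X'$ differ only at learners $1,\dots,k_0$, and only after round $s_0N$. Under $\mathcal G$, for an integer $\tau\ge1$ and $t\le(s_0+\tau)N$, the two laws of $w_t^m$ have total variation distance at most
$$\Pr[\mathrm{Bin}(\tau-1,p)\ge D],\qquad p=1-e^{-\epsilon}.$$

*Proof.* For $k_0\le i<m$, obtain $\mathcal G_{i,s}$ from $\mathcal G$ by deleting the link $\{i,i+1\}$ in all rounds after $sN$. Let $O_i$ be the list of all broadcasts of learners $i+1,\dots,m$. Let $d(i,s)$ be the total variation distance between the laws of $O_i$ under $X$ and $X'$, with schedule $\mathcal G_{i,s}$. Then $d(i,s_0)=0$. Set $d(k_0-1,s)=1$.

Fix $s>s_0$, and let $Y$ list the broadcasts of learners $i,\dots,m$ through round $sN$. The law of $Y$ depends only on the graphs before round $sN$. It is thus the same under $\mathcal G_{i,s}$ and $\mathcal G_{i,s-1}$, and also under $\mathcal G_{i-1,s-1}$ when $i>k_0$. Call this law $\mu$ for $X$ and $\mu'$ for $X'$. It follows that $\|\mu-\mu'\|_{TV}\le d(i-1,s-1)$.

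Let $P$ and $P^-$ be the conditional laws of $O_i$ given $Y$, under $\mathcal G_{i,s}$ and $\mathcal G_{i,s-1}$ respectively. After round $sN$, the learners beyond $i$ hear only each other. Their earlier views are determined by $Y$ and their own samples. Hence the kernels $P$ and $P^-$ are the same for both data sets.

The two schedules differ in one link in one round, and they give $Y$ the same law. Link privacy therefore implies $P(\cdot\mid y)\ge e^{-\epsilon}P^-(\cdot\mid y)$ whenever $\mu(y)+\mu'(y)>0$. For these $y$ we can write $P=(1-p)P^-+pQ$ with a probability kernel $Q$. Applying this identity to $\mu-\mu'$ gives
$$d(i,s)\le(1-p)\,d(i,s-1)+p\,d(i-1,s-1).$$
Binomial tails satisfy this recursion with equality. By induction,
$$d(k_0-1+r,\,s_0+l)\le\Pr[\mathrm{Bin}(l,p)\ge r].$$

The prediction $w_t^m$ is drawn from a law determined by the earlier broadcasts of learners $m-1$ and $m$. These have the same law under $\mathcal G$ and $\mathcal G_{m-2,\,s_0+\tau-1}$. Take $r=D$ and $l=\tau-1$. ∎

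**Theorem 5.** Let $m\ge4$ and $T\ge mN/\epsilon$. For every $W$ and every $\epsilon$-link-private algorithm, there are affine losses satisfying Assumption 1 such that, under $\mathcal G$,
$$\mathcal R_m\ge\frac{T^{-5/(4m)}}{115}\;mLR\sqrt{\frac{mNT}\epsilon}.$$
In particular, the leading factor is at least $1/275$ when $T\le2^m$.

*Proof.* Put $\tau=\lceil DT^{-1/(2D)}/(9\epsilon)\rceil$, so that $N\tau\le T$. The bound in Lemma 7 is at most
$$\binom{\tau-1}{D}p^D\le\Big(\frac{e(\tau-1)\epsilon}D\Big)^D\le\frac1{3\sqrt T}.$$

Projecting onto a diameter of $W$ gives a 1-Lipschitz affine function $\psi$ with $\psi(W)=[-R/2,R/2]$. Form $S=\lfloor T/(N\tau)\rfloor$ blocks of $N\tau$ rounds, with independent uniform signs $\sigma_1,\dots,\sigma_S$. In block $l$, learners $1,\dots,k_0$ receive the loss $L\sigma_l\psi$. All other losses are zero.

For $t$ in block $l$, condition on the seed and the other signs. Lemma 7 gives $\mathbb E[\sigma_l\psi(w_t^m)]\ge-R/(6\sqrt T)$. Khintchine's inequality gives $\mathbb E|\sum_l\sigma_l|\ge\sqrt{S/2}$. The regret, averaged over the signs, is thus at least
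$$\frac{k_0LRN\tau}2\Big(\sqrt{\frac S2}-\frac S{3\sqrt T}\Big)\ge\frac{mLR}{12}N\tau\sqrt S\ge\frac{mLR}{17}\sqrt{TN\tau}.$$
Finally, $\tau\ge mT^{-5/(2m)}/(45\epsilon)$. ∎

Theorems 4 and 5 together give our main conclusion.

**Corollary 1.** There is an absolute constant $c$ with the following property. Suppose $m\ge4$ and $(N/\epsilon)(mn/\epsilon_0)^c\le T\le2^m$. Among $\epsilon$-link-private and $\epsilon_0$-sample-private algorithms, the least worst-case value of $\max_j\mathcal R_j$ under Assumptions 1 and 2 lies between
$$\Omega\Big(mLR\sqrt{\frac{mNT}\epsilon}\Big)\qquad\text{and}\qquad O\Big(mLR\sqrt{\frac{mNT}\epsilon\ln\frac{mn}{\epsilon_0}}\Big).$$

*Proof.* Since $\ln T\le m$, the first term of Theorem 4 dominates once $c$ is large enough. ∎

The next result shows that some restriction on the horizon, polynomial in $n$, is necessary.

**Proposition 1.** If $W$ is a ball, $m\ge4$ and $n\ge16$, then every $\epsilon$-link-private algorithm has worst-case regret $\Omega(mLR\min\{T,nN/\epsilon\})$.

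*Proof.* Center $W$ at the origin and draw a uniform unit vector $v$. For the first $T_1=\min\{T,\lfloor nN/(16\epsilon)\rfloor\}$ rounds, give learners $1,\dots,k_0$ the loss $-L\langle v,w\rangle$. All other losses are zero.

The link $\{k_0,k_0+1\}$ occurs at most $n/(16\epsilon)$ times in these rounds of $\mathcal G$. With these occurrences deleted, $w_t^m$ is independent of $v$ for $t\le T_1$. The spherical cap bound then gives $\Pr[\langle v,w_t^m\rangle\ge R/4]\le e^{-n/8}$. Restoring them raises this probability to at most $e^{-n/16}$. The average regret is therefore at least $k_0T_1LR(1-e^{-1})/4$. ∎

## 7 Conclusion and Discussion

Hiding the links slows every hop by a factor of order $1/\epsilon$, and this multiplies the regret by $1/\sqrt\epsilon$. Over long horizons, neither high dimension nor protection of the samples costs more than a further logarithmic factor.

Some gaps remain. The bounds in Corollary 1 differ by $\sqrt{\ln(mn/\epsilon_0)}$. The polynomial threshold on $T$ has large degree, and below it Theorem 2 matches the lower bound only up to a factor $\Gamma\sqrt{\ln(mT)}$. The lower bound weakens once $T$ is larger than exponential in $m$. We have not determined the rate for strongly convex losses.
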